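# The Worst-Case Minimum Power for Boosting with Noisy Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the worst-case transmit power needed for boosting when the base classifiers send their votes over separate Gaussian channels, with antipodal signaling and no feedback. Suppose that the base class has edge $\gamma$ on a known distribution over at most $N$ labeled points, and that the target error probability is $\delta$. Put $L=\ln(1/\delta)$, $H=\ln N$, and $\Lambda=\ln(\sqrt{L/H}/\gamma)$. When $L\to\infty$, $\Lambda\to\infty$, and $L\Lambda=o(H)$, the worst-case minimum total signal-to-noise ratio is
$$(2+o(1))\sqrt{LH\Lambda}/\gamma .$$
The converse covers every choice of ensemble, allocation, and fusion rule, and a noise-aware boosting algorithm attains it. On the hardest instances, every asymptotically optimal allocation has the same explicit profile, and equal allocation loses an unbounded factor. For base classes of dual VC dimension at most $d$, we determine the worst-case power within absolute constants for every $d$ and all $\gamma,\delta\le1/100$.

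## I. Introduction

A boosting algorithm turns base classifiers that are slightly better than chance into an accurate classifier. AdaBoost [1] does so through the vote
$$f(\mathbf x)=\operatorname{sign}\Big(\sum_{t=1}^T\alpha_tf_t(\mathbf x)\Big),\qquad \alpha_t\ge0,\quad\sum_t\alpha_t=1. \tag{1}$$

Kim, Cassuto, and Varshney [2] considered the case in which the votes cross noisy channels, and asked how a power budget should be divided among them. The error probability is difficult to optimize, so they minimized three proxies for it. Each proxy gives more power to classifiers with larger $\alpha_t$. The framework was developed further in [3].

A proxy does not tell us how much power is necessary. We study the error probability itself, and we let the designer choose the base classifiers, their powers, and the fusion rule. Our results concern the worst case over instances with a given edge $\gamma$.

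1. For $N$ labeled points, in the asymptotic regime stated above, we find the minimum power with its leading constant (Theorem 1).
2. In the same regime we find the optimal allocation for the hardest instances. The sorted amplitudes are constant up to a certain index and then decay as $1/t$. These instances have equal coefficients $\alpha_t$, yet equal allocation loses an unbounded factor (Theorem 2).
3. For base classes of bounded dual VC dimension and any number of points, we find the minimum power within absolute constants (Theorem 3).

The savings come from the dependence among the votes. They are all functions of one input, so they form a codeword that can be decoded jointly. This separates our problem from distributed detection with conditionally independent sensors [4]. It also separates it from noise-aware ensemble regression [5], where the aggregation stays linear.

The closest result in learning theory is due to Alon, Gonen, Hazan, and Moran [6]. They showed that, without noise, $O(\ln N/\gamma)$ base classifiers and a nonlinear aggregation rule classify $N$ points correctly. Table I shows the power bound that this implies. Prairie and Tan [7] reduce the number of noiseless boosting rounds under a different assumption, closure of the concept class under XOR.

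Our potential function adapts Gallager's parameter $\rho$ from channel coding [8]. Without noise, its cases $\rho=0$ and $\rho=1$ are the square-root criterion of Kearns and Mansour [9] and the count of unseparated pairs in [6]. Our converse uses soft covering [10] and the threshold for recognizing a rare symbol in Gaussian noise, which is familiar from sparse mixtures [11].

Section II gives the model, and Section III states the limits on power. Section IV presents the algorithm, and Section V concludes. The longer proofs are in the appendices.

## II. Noisy Boosting Model

### A. Weak Learning

**Definition 1 (Instance).** An instance consists of a finitely supported distribution $\mu$ of labeled points $(\mathbf x,y)$, where $y\in\{\pm1\}$, and a class $\mathcal H$ of $\{\pm1\}$-valued base classifiers. It has *edge* $\gamma$ if, for every distribution $D$ on the support of $\mu$, some $h\in\mathcal H$ satisfies
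$$\mathbb E_D[y\,h(\mathbf x)]\ge\gamma .$$
A *weak learner* is any procedure that returns such an $h$ when given $D$.

The distribution $\mu$ may be the empirical distribution of a data set, as in [2], or the true distribution on a finite input space. We assume that both labels occur, since otherwise no power is needed.

**Remark 1 (Edge and Margin).** By the minimax theorem, an instance has edge $\gamma$ exactly when some vote (1) satisfies $y\sum_t\alpha_tf_t(\mathbf x)\ge\gamma$ on the support of $\mu$.

The *dual VC dimension* of $\mathcal H$ is the largest $d$ such that some $d$ classifiers produce all $2^d$ output patterns. Decision stumps and halfspaces on $d$ real features have dual VC dimension $d$. By Sauer's lemma, the number $M$ of patterns produced by $T$ classifiers satisfies
$$\ln M\le d\ln(e+eT/d). \tag{2}$$

### B. Noisy Inference

**Definition 2 (Scheme).** A scheme consists of classifiers $f_1,\dots,f_T\in\mathcal H$, amplitudes $r_1,\dots,r_T\ge0$, and a fusion rule. The fusion rule predicts $y$ from $\mathbf z=(z_1,\dots,z_T)$, where
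$$z_t\sim\mathcal N(r_tf_t(\mathbf x),1)$$
independently given $\mathbf x$. The *power* of the scheme is $\sum_tr_t^2$, and $P_e$ denotes its error probability under $\mu$.

**Remark 2 (Repeated Classifiers).** Sending one vote twice with amplitudes $r$ and $r'$ is statistically equivalent to sending it once with amplitude $\sqrt{r^2+r'^2}$. When we describe an allocation, we merge repetitions in this way.

**Definition 3 (Minimum Power).** For an instance, consider the infimum of the power over schemes with $P_e\le\delta$. Let $\mathcal C_N(\gamma,\delta)$ be its supremum over instances with edge $\gamma$ and at most $N$ points. Let $\mathcal C^{\mathrm{VC}}_d(\gamma,\delta)$ be its supremum over instances with edge $\gamma$ and dual VC dimension at most $d$.

Throughout, $L=\ln(1/\delta)$.

**Remark 3 (Linear Fusion).** Take the vote in Remark 1, set $r_t^2=\mathcal C\alpha_t$, and output $\operatorname{sign}(\sum_t\sqrt{\alpha_t}z_t)$. Then $P_e\le e^{-\gamma^2\mathcal C/2}$. Hence power $2L/\gamma^2$ always suffices.

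## III. Limits on the Transmit Power

### A. Finite Input Spaces

Define
$$H=\ln N,\qquad \Lambda=\ln\frac{\sqrt{L/H}}{\gamma},\qquad \nu=\frac1\gamma\sqrt{\frac{LH}{\Lambda}} .$$
We consider any sequence of triples $(N,\gamma,\delta)$ along which
$$L\to\infty,\qquad\Lambda\to\infty,\qquad L\Lambda/H\to0. \tag{3}$$

**Theorem 1 (Minimum Power).** Under (3),
$$\mathcal C_N(\gamma,\delta)=(2+o(1))\frac{\sqrt{LH\Lambda}}{\gamma}=(2+o(1))\,\nu\Lambda .$$

*Proof:* The upper bound is proved in Appendix D. The lower bound is part 1 of Theorem 2. ∎

**Table I. Power sufficient for $P_e\le\delta$ under (3)**

| Method | Power |
|---|---|
| Linear fusion (Remark 3) | $2L/\gamma^2$ |
| Classifiers of [6], each sent with error probability $\delta/T$ | $O\big(\frac H\gamma\ln\frac{H}{\gamma\delta}\big)$ |
| Theorem 1 (optimal in the worst case) | $(2+o(1))\sqrt{LH\Lambda}/\gamma$ |

For example, let $H\sim1/\gamma$ and $\delta=\gamma\to0$. The first two rows are of order $\gamma^{-2}\ln(1/\gamma)$, while the optimum is $(\sqrt2+o(1))\gamma^{-3/2}\ln(1/\gamma)$.

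We describe an allocation by its normalized powers $u_t$ and its *profile* $k$:
$$u_t=\frac{2r_t^2}{\Lambda},\qquad k(u)=\frac1\nu\,\#\{t:u_t>u\}.$$

**Theorem 2 (Optimal Allocation).** Under (3), there is a sequence of instances with at most $N$ points on which the unweighted vote of all base classifiers has margin at least $\gamma$, and on which every sequence of schemes with $P_e\le\delta$ satisfies the following.

1. The power is at least $(2-o(1))\nu\Lambda$.
2. If the power is $(2+o(1))\nu\Lambda$, then $k(u)\to2/\sqrt u$ for $0<u<1$, and $k(u)\to0$ for $u>1$.
3. If all nonzero amplitudes are equal, then the power divided by $\nu\Lambda$ tends to infinity.

*Proof:* See Appendix E. ∎

Part 2 says that, for $t$ of order $\nu$, the $t$-th largest amplitude is
$$(1+o(1))\sqrt{\Lambda/2}\,\min\{1,2\nu/t\}.$$

**Remark 4 (Importance Metrics).** For an unweighted vote, all three importance metrics of [2] prescribe equal amplitudes. By part 3, this can cost an unbounded factor even with the best fusion rule.

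### B. Simple Base Classifiers

**Theorem 3 (Bounded Dual VC Dimension).** For all $d\ge1$ and $\gamma,\delta\in(0,1/100]$,
$$\mathcal C^{\mathrm{VC}}_d(\gamma,\delta)\asymp
\begin{cases}
\dfrac{L+d\ln(1/\gamma)}{\gamma}, & d\le L,\\[3mm]
\dfrac{\sqrt{dL}}{\gamma}\ln\Big(1+\dfrac{\sqrt{L/d}}{\gamma}\Big), & d\ge L,
\end{cases}$$
where $\asymp$ hides absolute constants.

*Proof:* See Appendices D and F. ∎

Thus the order $L/\gamma^2$ of linear fusion is necessary when $d\ge L/\gamma^2$. For fixed $d$ and $\delta$, the correct order is $\gamma^{-1}\ln(1/\gamma)$.

These results also apply to the mismatch probability of [2], that is, the probability $P_m$ of disagreeing with a trained vote.

**Corollary 4 (No Retraining).** Let a vote (1) and a distribution on at most $N$ inputs be given. With any budget above $\mathcal C_N(\gamma,\delta)$, some allocation among the same classifiers and some fusion rule achieve
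$$P_m\le\Pr\Big(\Big|\sum_t\alpha_tf_t(\mathbf x)\Big|<\gamma\Big)+\delta .$$
The same holds for any budget above $\mathcal C_d^{\mathrm{VC}}(\gamma,\delta)$ if the classifiers have dual VC dimension at most $d$.

*Proof:* Label each input by $f(\mathbf x)$ and condition on the margin being at least $\gamma$. The resulting instance has edge $\gamma$ by Remark 1. ∎

## IV. Resource Allocation by Noise-Aware Boosting

### A. Potential Function

Fix $\rho\in(0,1/2]$ and put $\lambda=(1+\rho)/2$. After $t$ rounds, let $W(\mathbf z|\mathbf x)$ be the density of $\mathbf z=(z_1,\dots,z_t)$ given $\mathbf x$.

**Definition 4 (Potential).** Let
$$A_y(\mathbf z)=\sum_{\mathbf x}\mu(\mathbf x,y)\,W(\mathbf z|\mathbf x)^{\frac1{1+\rho}},\qquad
\Phi_t=\int\big(A_+(\mathbf z)A_-(\mathbf z)\big)^{\lambda}\,d\mathbf z .$$
For $t=0$ we take $W=1$ and omit the integral, so $\Phi_0\le1$.

**Lemma 5 (Error Bound).** Suppose that $f_1,\dots,f_T$ produce at most $M$ patterns on the support of $\mu$. The maximum a posteriori (MAP) rule has $P_e\le\delta$ whenever
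$$\ln(1/\Phi_T)\ge\ln(2/\delta)+\rho\ln(4M/\delta). \tag{4}$$

*Proof:* See Appendix A. ∎

### B. Training and Power Allocation

Fix $\epsilon\in(0,1/10]$ and put $\ell=\sqrt{2\ln(2/\epsilon)}$. To a *level* $s\ge0$ we assign the amplitude
$$r(s)=\sqrt{1+\rho}\,\big(\sqrt{s/2}+2\ell\big).$$
At this amplitude the receiver can recognize a symbol whose prior probability is $e^{-s}$.

**Algorithm 1 (Noise-aware boosting).** The parameters are $\epsilon,\rho,K,T$. Put $R=8\sqrt K$. For $t=1,\dots,T$:

1. Using the first $t-1$ rounds, define a distribution $D_t$ as follows. Draw $\mathbf z$ with density $(A_+A_-)^\lambda/\Phi_{t-1}$, and draw $y$ uniformly. Then draw $\mathbf x$ with probability $\mu(\mathbf x,y)W(\mathbf z|\mathbf x)^{1/(1+\rho)}/A_y(\mathbf z)$.
2. Give the law of $(\mathbf x,y)$ to the weak learner, and receive $f_t$.
3. Draw $\xi_t$ uniformly from $[0,R]$. Set $s_t=4/\epsilon^2+K\min\{1,\xi_t^{-2}\}$ and $r_t=r(s_t)$.

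Return the classifiers, the amplitudes, and the MAP rule.

The powers are drawn without looking at the data. Each classifier is trained with knowledge of the powers of its predecessors.

For a fixed round, define the following functions of $\mathbf z$:
$$q_y=\Pr\nolimits_{D_t}(f_t(\mathbf x)=1\mid\mathbf z,y),\qquad g=|q_+-q_-|,\qquad q=\min\Big\{\frac{q_++q_-}2,\,1-\frac{q_++q_-}2\Big\}.$$
Then $g\le2q\le1$. Let $\mathbb E_{\mathbf z}$ denote expectation under the density in Step 1. The weak learner guarantees
$$\mathbb E_{\mathbf z}[g]\ge\mathbb E_{\mathbf z}[q_+-q_-]=\mathbb E_{D_t}[yf_t(\mathbf x)]\ge\gamma. \tag{5}$$

**Lemma 6 (One Round).** Suppose that round $t$ uses a level $s$ with $\rho(s+\ln(6/\epsilon))\le\epsilon$. Then $\Phi_t=\Phi_{t-1}(1-\mathbb E_{\mathbf z}[\Delta_s])$, where $\Delta_s=\Delta_s(\mathbf z)$ satisfies
$$\Delta_s\ge\frac{g^2}{32\max\{q,e^{-s}\}}+\frac{\rho q}{8}. \tag{6}$$
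If $q\le1/4$, then also
$$\Delta_s\ge(1-5\epsilon)\Big[\frac{g^2}{8\max\{q,e^{-s}\}}+\rho q\int_{2q}^{1/2}\frac{dv}{\max\{v,e^{-s}\}}\Big]. \tag{7}$$

*Proof:* See Appendix B. ∎

**Remark 5 (Two Kinds of Progress).** The first term in (7) measures what the new vote reveals about the label. It is large when the vote is nearly predictable. The second term measures what the vote reveals about the input, and it is large when the vote is unpredictable. Balancing them gives progress linear in $\gamma$, whereas the usual analysis of AdaBoost gives progress of order $\gamma^2$.

**Theorem 7 (Progress per Unit Power).** There is a constant $K_0(\epsilon)$ with the following property. Suppose that the instance has edge $\gamma$ and
$$K\ge K_0(\epsilon),\qquad2\rho K\le\epsilon,\qquad2\sqrt{\rho K}\,e^{-K}\le\epsilon\gamma. \tag{8}$$
Then, for any weak learner, with probability at least $\epsilon/3$ Algorithm 1 achieves
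$$\sum_tr_t^2\le(1+6\epsilon)\frac{KT}{R},\qquad
\Phi_T\le\frac2\epsilon\exp\Big(-(1-7\epsilon)\gamma\sqrt{\rho K}\,\frac TR\Big).$$

*Proof:* See Appendix C. ∎

## V. Conclusion

We determined the worst-case power for boosting over Gaussian channels. For finite input spaces in the regime (3), we found the leading constant and the allocation required on the hardest instances. For bounded dual VC dimension, we found the power within absolute constants. The leading constant in the latter case remains open. We have not treated feedback, other modulations, or the number of samples needed to learn the fusion rule.

## Appendix A: Proof of Lemma 5

Let $\mu(b,y)$ be the probability of pattern $b$ and label $y$, and put $\tau=\delta/(4M)$. The pairs with $\mu(b,y)<\tau$ have total mass at most $2M\tau=\delta/2$. Let
$$B_y(\mathbf z)=\sum_{b:\,\mu(b,y)\ge\tau}\mu(b,y)W(\mathbf z|b).$$
The MAP rule then has $P_e\le\delta/2+\int\min\{B_+,B_-\}$.

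The function $v\mapsto v^{1/(1+\rho)}$ is subadditive. Also, $\mu(b,y)^{1/(1+\rho)}\le\tau^{-\rho/(1+\rho)}\mu(b,y)$ for every term of $B_y$. Therefore $B_y\le\tau^{-\rho}A_y^{1+\rho}$, and
$$P_e\le\delta/2+\int\sqrt{B_+B_-}\le\delta/2+\tau^{-\rho}\Phi_T .$$
By (4), this is at most $\delta$. ∎

## Appendix B: Proof of Lemma 6

Put $a=\sqrt{s/2}+2\ell$. Let $V_\pm$ be the density of $\mathcal N(\pm a,1)$, and let $P_v=vV_++(1-v)V_-$.

After dividing $z_t$ by $\sqrt{1+\rho}$, the channel density raised to the power $1/(1+\rho)$ becomes a fixed multiple of $V_{f_t(\mathbf x)}$. Round $t$ therefore multiplies $A_y$ by that multiple of $P_{q_y}$. The constant is determined by the fact that a constant classifier leaves $\Phi$ unchanged. This gives the stated recursion with
$$1-\Delta_s=\frac{\int(P_{q_+}P_{q_-})^\lambda}{\int V_+^{1+\rho}} .$$
By reflection, we may assume that $q=(q_++q_-)/2$. Define
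$$G(v)=\int V_+^{1+\rho}-\int P_v^{1+\rho},\qquad J(v)=\int(V_+-V_-)^2P_v^{\rho-1}.$$
Then $G(0)=G(1)=0$, $G'(1/2)=0$, and $G''=-\rho(1+\rho)J$. In particular, $G$ is concave and nonnegative. Since $\int V_+^{1+\rho}\le1$,
$$\begin{aligned}
\Delta_s&\ge\frac{G(q_+)+G(q_-)}2+\frac12\int\big(P_{q_+}^\lambda-P_{q_-}^\lambda\big)^2\\
&\ge\frac{G(q_+)+G(q_-)}2+\frac{g^2J(q)}8 .
\end{aligned}\tag{9}$$
The second step uses $\lambda\ge1/2$ and the inequality $|b^\lambda-c^\lambda|\ge\lambda|b-c|\big(\frac{b+c}2\big)^{\lambda-1}$, which follows from the convexity of $v^{\lambda-1}$.

We now bound $J$ using the interval $I=[a-\ell,a+\ell]$. We have $\int_IV_+\ge1-\epsilon$. On $I$,
$$V_+\ge\epsilon/6,\qquad V_-/V_+\le e^{-2a(a-\ell)}\le\epsilon e^{-s}.$$
Hence $P_v\le(1+\epsilon)\max\{v,e^{-s}\}V_+$ on $I$. It follows that
$$J(v)\ge\frac{(1-\epsilon)^3\,(\epsilon e^{-s}/6)^\rho}{(1+\epsilon)\max\{v,e^{-s}\}}\ge\frac{1-5\epsilon}{\max\{v,e^{-s}\}} . \tag{10}$$

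In particular $J\ge1/2$, so $G(v)\ge\rho v(1-v)/4$. The first term in (9) is thus at least
$$\frac\rho4\Big(q(1-q)-\frac{g^2}4\Big)\ge\frac{\rho q}8-\frac{g^2}{32}.$$
Together with (10), this proves (6).

If $q\le1/4$, then $q_\pm\le2q\le1/2$, and concavity gives
$$G(q_\pm)\ge q_\pm G'(2q)\ge\rho q_\pm\int_{2q}^{1/2}J(v)\,dv .$$
Substituting this and (10) into (9) proves (7). ∎

## Appendix C: Proof of Theorem 7

Take $K_0\ge4/\epsilon^2+\ln(6/\epsilon)$. By (8), Lemma 6 applies to every level used. Write $s(\xi)$ for the level in Step 3. For $\ln2\le v\le K$, the set $\{\xi\in[0,R]:s(\xi)\ge v\}$ has length at least $\sqrt{K/v}$.

We claim that, for every $\mathbf z$,
$$\int_0^R\Delta_{s(\xi)}\,d\xi\ge(1-6\epsilon)g\sqrt{\rho K}-2\rho Ke^{-K}. \tag{11}$$
Put $\sigma=\ln(1/q)$. There are three cases.

*Case 1: $\sigma\le4/\epsilon^2$.* Every level has $e^{-s}\le q$. By (6) and the AM–GM inequality, $\Delta_s\ge g\sqrt\rho/8$. The integral is therefore at least $g\sqrt{\rho K}$.

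*Case 2: $4/\epsilon^2<\sigma\le K$.* We integrate the bracket in (7) over $\xi$. Its first term contributes at least $\sqrt{K/\sigma}\,g^2/(8q)$. Its second term contributes at least
$$\rho q\int_{\ln2}^{\sigma-\ln2}\sqrt{K/v}\,dv\ge2\rho q\sqrt K(\sqrt\sigma-2)\ge2(1-\epsilon)\rho q\sqrt{K\sigma}.$$
By the AM–GM inequality, the integral in (11) is at least
$$(1-6\epsilon)\Big[\sqrt{\frac K\sigma}\,\frac{g^2}{8q}+2\rho q\sqrt{K\sigma}\Big]\ge(1-6\epsilon)g\sqrt{\rho K}.$$

*Case 3: $\sigma>K$.* By (7), the range $\xi\le1$ contributes at least $(1-5\epsilon)e^Kg^2/8$. Now use $e^Kg^2/8\ge g\sqrt{\rho K}-2\rho Ke^{-K}$.

This proves (11). The level $s_t$ is independent of $f_t$ and of the earlier rounds. So (5), (8), and (11) give
$$\mathbb E[\Phi_T]\le\exp\big(-(1-7\epsilon)\gamma\sqrt{\rho K}\,T/R\big).$$

For the power, note that $(\sqrt{s/2}+2\ell)^2\le(1+\epsilon)s/2+O_\epsilon(1)$ and $\int_0^\infty\min\{1,\xi^{-2}\}\,d\xi=2$. Since $\rho\le\epsilon$, a large enough $K_0$ ensures that
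$$R\,\mathbb E[r_t^2]\le(1+\rho)\big[(1+\epsilon)K+O_\epsilon(\sqrt K)\big]\le(1+4\epsilon)K .$$
By Markov's inequality, the power is at most $1+\epsilon$ times its mean with probability at least $\epsilon/(1+\epsilon)$. Also, $\Phi_T$ exceeds $2/\epsilon$ times its mean with probability at most $\epsilon/2$. Both claimed bounds therefore hold with probability at least $\epsilon/3$. ∎

## Appendix D: Upper Bounds in Theorems 1 and 3

**Theorem 1.** Fix $\epsilon$ and set
$$\rho=\frac LH,\qquad K=(1+\epsilon)\Lambda,\qquad T=\Big\lceil\frac{(2+\epsilon)LR}{(1-7\epsilon)\gamma\sqrt{\rho K}}\Big\rceil .$$
Since $\sqrt\rho=\gamma e^\Lambda$, conditions (8) eventually hold under (3). With $M=N$, the right side of (4) is $(2+o(1))L$. Theorem 7 and Lemma 5 give a scheme with $P_e\le\delta$ and power at most
$$(2+O(\epsilon))\frac L\gamma\sqrt{\frac K\rho}=(2+O(\epsilon))\frac{\sqrt{LH\Lambda}}\gamma .$$
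Now let $\epsilon\to0$.

**Theorem 3.** For $d\ge L/\gamma^2$, use Remark 3. In the other two cases, take $\epsilon=1/10$ and let $B$ be a large absolute constant.

Suppose that $L\le d\le L/\gamma^2$, and put $u=\sqrt{L/d}/\gamma\ge1$. Set
$$K=K_0\ln(e+u),\qquad\rho=\frac L{20dK},\qquad T=\lceil BRdu\rceil .$$
Conditions (8) hold, because $2\sqrt{\rho K}\le\gamma u$ and $K_0\ge400$. Theorem 7 gives $\ln(1/\Phi_T)\ge BL/15-\ln20$. By (2), $\ln M=O(d(K+\ln B))$, so the right side of (4) is $O(L\ln B)$. Hence (4) holds for large $B$. The power is $O(Kdu)$, as required.

Suppose that $d\le L$. Use Steps 1 and 2 of Algorithm 1 with $\rho=1/50$, and send every vote at level $s=0$. Lemma 6 applies, and (6) gives $\Delta_0\ge\rho q/8\ge g/800$. Thus $\Phi_T\le e^{-\gamma T/800}$.

Put $E=L+d\ln(1/\gamma)$ and $T=\lceil BE/\gamma\rceil$. By (2) and the inequality $d\ln(E/d)\le E$, the right side of (4) is $O(E\ln B)$. Hence (4) holds for large $B$, and the power is $O(T)$. ∎

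## Appendix E: Proof of Theorem 2

Define the integrated profile
$$F(u)=\frac1\nu\sum_t\min\{u_t,u\}=\int_0^uk(v)\,dv .$$
It is concave, and the power equals $\nu\Lambda F(\infty)/2$.

Fix $\epsilon\le1/10$ with $1/\epsilon$ an integer. For all sufficiently late terms of the sequence (3), we construct an instance on which every scheme with $P_e\le\delta$ and power at most $\nu\Lambda/\epsilon$ satisfies
$$k(u)\big(F(u)+2\epsilon\big)\ge\frac{8}{(1+\epsilon)^4(1+2\sqrt\epsilon)}\qquad\text{for }\sqrt\epsilon\le u\le1-\epsilon. \tag{12}$$
In Steps 1–5, asymptotic notation refers to fixed $\epsilon$ and is uniform over these allocations.

### Step 1: The instance

Choose a prime $n\in[H^2/\gamma^2,\,2H^2/\gamma^2]$. By (3), $\ln n=o(H)$. There are $2n$ classifiers, indexed by $t=(i,o)\in\mathbb Z_n\times\{\pm1\}$. We call $o$ the *default value* of classifier $(i,o)$.

A *type* is a pair $(\sigma,\kappa)$ of multiples of $\epsilon$ with $2\epsilon\le\sigma\le1$ and $\epsilon\le\kappa\le3/\epsilon$. The number of types is a constant. For each type, put
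$$p=e^{-\sigma\Lambda},\qquad w=\frac1n\Big\lceil\frac{nH}{\kappa\nu\Lambda p}\Big\rceil,\qquad\beta=\frac{(1+\epsilon)\gamma}{2wp}.$$
Since $H/(\nu\Lambda)=e^{-\Lambda}/\sqrt\Lambda=\gamma\sqrt{H/(L\Lambda)}$, we have $w\to0$, $\beta\to0$, and
$$wp\nu\Lambda=(1+o(1))\frac H\kappa,\qquad wp\beta^2\nu\le\frac{(1+\epsilon)^2\kappa L}4,\qquad w\nu\to\infty. \tag{13}$$

Each type has $n(n-1)$ *groups*, indexed by $(a,b)\in\mathbb Z_n^*\times\mathbb Z_n$. Classifier $(i,o)$ is *active* in group $(a,b)$ if $ai+b\bmod n$ lies in $\{0,\dots,wn-1\}$.

For each type, group, and label $y$, we create $m$ points, where $m$ is the largest integer that keeps the total at most $N$. Thus $m=e^{(1-o(1))H}$. On each point, the inactive classifiers take their default values. An active classifier $(i,o)$ takes the value $-o$ with probability $p(1-o\beta y)$, and otherwise the value $o$. All these choices are independent. Let $\mu$ be uniform on the points.

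On each point, the average of the $2n$ votes has mean $2wp\beta y=(1+\epsilon)\gamma y$. By Hoeffding's inequality, every point has margin at least $\gamma$, except with probability at most $Ne^{-\epsilon^2H^2}=o(1)$.

### Step 2: One sample for all allocations

Fix a type, a group, and a label $y$. For an amplitude vector $\mathbf r$, let $\widehat P_y$ be the law of $\mathbf z$ when the input is uniform on the corresponding $m$ points. Let $P_y$ be its expectation over the construction. This is a product law. Put
$$d_y(\mathbf r)=\mathrm{TV}(\widehat P_y,P_y).$$

Changing one point changes $d_y(\mathbf r)$ by at most $1/m$. By McDiarmid's inequality, $d_y(\mathbf r)$ exceeds its mean by $\delta^2$ with probability at most $\exp(-2m\delta^4)$, and $m\delta^4=e^{(1-o(1))H}$.

Both $d_y$ and its mean are $2$-Lipschitz in $\mathbf r$ for the Euclidean norm. The allocations of power at most $\nu\Lambda/\epsilon$ have a $\delta^2$-net of size $\exp(e^{o(H)})$. By a union bound, we can therefore fix an outcome in which all margins are at least $\gamma$ and
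$$d_y(\mathbf r)\le\mathbb E[d_y(\mathbf r)]+5\delta^2 \tag{14}$$
for every type, group, label, and such allocation.

### Step 3: Typical groups

Fix a scheme and an allowed value of $\sigma$. Since $F\le2/\epsilon$, there is a type $(\sigma,\kappa)$ with
$$F(\sigma)+\epsilon\le\kappa<F(\sigma)+2\epsilon .$$
For a group of this type, define
$$X=\sum_{t\text{ active}}\min\{u_t,\sigma\},\qquad Y=\#\{t\text{ active}:u_t>\sigma-\epsilon\}.$$

In a uniformly random group, each index $i$ is active with probability $w$, and distinct indices are nonpositively correlated. Hence $X$ and $Y$ have means $w\nu F(\sigma)$ and $w\nu k(\sigma-\epsilon)$, and variances at most twice their means. Both means are $O(w\nu)$. By (13) and Chebyshev's inequality, at least half of the groups satisfy
$$X\le w\nu\big(F(\sigma)+o(1)\big),\qquad Y\le w\nu\big(k(\sigma-\epsilon)+o(1)\big). \tag{15}$$

Fix such a group. Its inactive coordinates have the same law for all its points, so they cancel from every likelihood ratio below. For an active $t$, let $W_0$ and $W_1$ be the densities of $z_t$ under the default and opposite votes. Put $v_t=2r_t^2=\Lambda u_t$. A Gaussian integral gives
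$$\int W_1^{1+\omega}W_0^{-\omega}=e^{\omega(1+\omega)v_t}\qquad(\omega\ge0). \tag{16}$$

### Step 4: The received law is nearly a product

Let $\mathbf b$ be a fresh pattern drawn as in Step 1 for this group and the label $y$. Draw $\mathbf z$ from $W(\cdot|\mathbf b)$, and put $\imath=\ln\big(W(\mathbf z|\mathbf b)/P_y(\mathbf z)\big)$. The soft-covering bound [10] states that, for every $\tau$,
$$\mathbb E[d_y(\mathbf r)]\le\Pr(\imath>\tau)+\tfrac12\sqrt{e^\tau/m}. \tag{17}$$
Indeed, the part of $W$ on which $\imath>\tau$ contributes at most the first term. The sample mean of the remaining part has variance at most $e^\tau P_y(\mathbf z)^2/m$ at each $\mathbf z$.

Put $\omega=\sqrt{L/(H\Lambda)}$. Then $\omega\Lambda\to0$ and $\omega H/L\to\infty$. Define a product density $Q$ whose $t$-th factor is $W_0$ if $u_t\le\sigma$, and is the $t$-th factor of $P_y$ otherwise. Write $p_t=p(1\pm\beta)$ for the probability of the opposite vote.

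If $u_t\le\sigma$, then by (16) the $t$-th factor of $\mathbb E[(W/Q)^\omega]$ is
$$1+p_t\big(e^{\omega(1+\omega)v_t}-1\big)=1+(1+o(1))\,\omega p\Lambda u_t .$$
If $u_t>\sigma$, the likelihood ratio is at most the reciprocal of the probability of the transmitted vote. The factor is then at most
$$p_t^{1-\omega}+(1-p_t)^{1-\omega}\le1+(1+o(1))\,\omega p\Lambda\sigma .$$
Put $c=\epsilon^2/12$, so that $F(\sigma)/\kappa\le1-4c$. By (13) and (15),
$$\ln\mathbb E[(W/Q)^\omega]\le(1+o(1))\,\omega p\Lambda X\le(1-3c)\,\omega H .$$
Markov's inequality now gives
$$\Pr\big(\ln(W/Q)>(1-2c)H\big)\le e^{-c\omega H},\qquad\Pr\big(\ln(Q/P_y)>cH\big)\le e^{-cH}.$$
With $\tau=(1-c)H$, the right side of (17) is therefore eventually at most $\delta^2$. By (14),
$$d_y(\mathbf r)\le6\delta^2\qquad\text{for both labels.} \tag{18}$$

### Step 5: The two product laws are hard to distinguish

Let $P_0$ be the product law obtained by setting $\beta=0$. Its active factors are $P_{0,t}=pW_1+(1-p)W_0$. Define
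$$j_t=p\int\frac{(W_1-W_0)^2}{P_{0,t}} .$$
Data processing for the $\chi^2$ divergence gives $j_t\le1/(1-p)$.

Suppose that $u_t\le\sigma-\epsilon$. We use (16), the bound $P_{0,t}\ge\frac12(pW_1)^{1-\epsilon}W_0^{\epsilon}$, and the bound $P_{0,t}\ge W_0/2$. They give
$$j_t\le2p^\epsilon e^{\epsilon(1+\epsilon)v_t}+2p\le4e^{-\epsilon^3\Lambda},\qquad j_t\le2p(e^{2v_t}-1).$$
The first estimate for $v_t\ge1$ and the second for $v_t<1$ show that $j_t\le13\Lambda e^{-\epsilon^3\Lambda}u_t$. Hence, by (15),
$$\sum_{t\text{ active}}j_t\le\frac Y{1-p}+o(1)X\le w\nu\big(k(\sigma-\epsilon)+o(1)\big). \tag{19}$$

Write $P_{0,t}/P_{y,t}=1+\eta_t$. Since $P_{y,t}-P_{0,t}=\pm p\beta(W_1-W_0)$, we have $|\eta_t|\le\beta/(1-\beta)=o(1)$. Under $P_y$, the variable $\eta_t$ has mean zero and second moment at most $p\beta^2j_t/(1-\beta)$. Taylor's theorem, (13), and (19) yield
$$\frac1\epsilon\ln\mathbb E_{P_y}\Big[\Big(\frac{P_0}{P_y}\Big)^{1+\epsilon}\Big]\le(\theta+o(1))L,\qquad\theta=\frac{(1+\epsilon)^3\kappa\,k(\sigma-\epsilon)}8 .$$

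For one of the labels $y$, the event $\mathcal E$ that the fusion rule outputs $-y$ has $P_0(\mathcal E)\ge1/2$. Hölder's inequality gives
$$P_0(\mathcal E)^{1+\epsilon}\le P_y(\mathcal E)^\epsilon\;\mathbb E_{P_y}\big[(P_0/P_y)^{1+\epsilon}\big].$$
Thus $P_y(\mathcal E)\ge\delta^{\theta+o(1)}$. The groups satisfying (15) carry a constant fraction of $\mu$, so (18) implies
$$\delta\ge P_e\ge\Omega(1)\big(\delta^{\theta+o(1)}-6\delta^2\big).$$
It follows that $\theta\ge1-o(1)$, and eventually $\kappa\,k(\sigma-\epsilon)\ge8(1+\epsilon)^{-4}$.

Given $u\in[\sqrt\epsilon,1-\epsilon]$, choose $\sigma$ with $u\le\sigma-\epsilon<u+\epsilon$. Then $k(u)\ge k(\sigma-\epsilon)$. By concavity, $F(\sigma)\le(1+2\sqrt\epsilon)F(u)$. Since $\kappa<F(\sigma)+2\epsilon$, this proves (12).

### Step 6: Consequences

Let $\epsilon$ tend to zero slowly enough along the sequence that (12) remains valid. The left side of (12) is the derivative of $(F(u)+2\epsilon)^2/2$ almost everywhere. Along any subsequence with power $O(\nu\Lambda)$, integration gives
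$$F(u')^2-F(u)^2\ge16(u'-u)-o(1)\qquad(0\le u<u'\le1). \tag{20}$$
In particular $F(1)\ge4-o(1)$, which proves part 1.

In part 2 we have $F(\infty)=4+o(1)$. Applying (20) to $[0,u]$ and $[u,1]$ shows that $F(u)\to4\sqrt{\min\{u,1\}}$. The derivatives of convergent concave functions converge wherever the limit is differentiable. This proves part 2.

For part 3, suppose that the power is at most $B\nu\Lambda$ along a subsequence, for a constant $B$. Equal amplitudes mean that $k(u)=k_0$ for $u<u_0$ and $k(u)=0$ otherwise, where $k_0u_0\le2B$. At $u=1/2$, (12) forces $u_0>1/2$, so $k_0\le4B$. At $u=\sqrt\epsilon$, the left side of (12) is then at most $4B(4B\sqrt\epsilon+2\epsilon)\to0$. This is a contradiction. ∎

## Appendix F: Lower Bound in Theorem 3

We use the standard inequalities [12]
$$\int\min\{P,Q\}\ge\tfrac12e^{-\mathrm{KL}(P\|Q)},\qquad\mathrm{KL}(P\|Q)\le\ln\big(1+\chi^2(P\|Q)\big). \tag{21}$$

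In both instances below, $\mathbf x\in\{0,1\}^n$, and the classifiers are $f_t=2x_t-1$ together with the constant $1$. Write $|\mathbf x|$ for the number of ones. If $|\mathbf x|\le d$ throughout the input space, the dual VC dimension is at most $d$. For $0\le p\le1/2$,
$$\frac1{2n}\sum_tf_t(\mathbf x)+\Big(\frac12-p\Big)=\frac{|\mathbf x|}n-p ,$$
and the coefficients on the left sum to at most one. The instance therefore has edge $\gamma$ if $y(|\mathbf x|/n-p)\ge\gamma$ on its support. Let $\mathcal C$ be the power of a scheme with $P_e\le\delta$.

**First instance.** This is the OR example familiar from static noisy decision trees [13]. Put $n=\lfloor1/(2\gamma)\rfloor$ and $p=1/(2n)$. With probability $1/2$, let $\mathbf x=\mathbf0$ and $y=-1$. Otherwise, let $\mathbf x$ be a uniformly random unit vector and $y=1$.

The set $S=\{t:r_t^2\le2\mathcal C/n\}$ has at least $n/2$ elements. Let $P_0$ be the received law for $\mathbf x=\mathbf 0$, and let $P_S$ be the received law for a uniformly random unit vector supported in $S$. Then
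$$\chi^2(P_S\|P_0)=|S|^{-2}\sum_{t\in S}\big(e^{4r_t^2}-1\big)\le\frac2ne^{8\mathcal C/n}.$$
By (21), $\delta\ge\frac14\int\min\{P_S,P_0\}\ge1/(8(1+\chi^2))$. Hence
$$\mathcal C\ge\frac n8\ln\frac n{32\delta}=\Omega\Big(\frac{L+\ln(1/\gamma)}\gamma\Big). \tag{22}$$
This proves the theorem when $d<600\ln100$.

**Second instance.** Suppose that $d\ge600\ln100$. Put
$$d'=\min\Big\{d,\frac L{\gamma^2}\Big\},\qquad L'=\min\Big\{L,\frac{d'}{600}\Big\},\qquad p=4\gamma\sqrt{\frac{d'}{600L'}},\qquad n=\Big\lfloor\frac{d'}{2p}\Big\rfloor .$$
Then $L'\ge\ln100$ and $4\gamma\le p\le1/4$.

Draw $y$ uniformly, and draw the bits $x_t$ independently with mean $p+2\gamma y$. Let $\mu$ be this law conditioned on
$$\big||\mathbf x|/n-p-2\gamma y\big|\le\gamma .$$
On this event, $|\mathbf x|\le d$ and $y(|\mathbf x|/n-p)\ge\gamma$. By the Chernoff bound, its complement has probability at most $2\exp(-n\gamma^2/(4.5p))\le e^{-L'}$.

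The scheme thus has error at most $2e^{-L'}$ under the unconditioned law. Let $P_\pm$ be the two received laws in that model. By (21), $\mathrm{KL}(P_+\|P_-)\ge L'-\ln8\ge L'/2$.

These laws are products. By (16) and data processing, the $\chi^2$ divergence of their $t$-th factors is at most
$$64\gamma^2\min\Big\{e^{4r_t^2}-1,\frac1p\Big\}\le\frac{256\gamma^2r_t^2}{p\ln(1+1/p)},$$
where the last step uses the convexity of the exponential. Summing over $t$ gives
$$\mathcal C\ge\frac{L'p\ln(1+1/p)}{512\gamma^2}. \tag{23}$$

If $d'\ge600L$, then (23) has order $\frac{\sqrt{d'L}}\gamma\ln\big(1+\frac{\sqrt{L/d'}}\gamma\big)$. This is the claimed bound, because the expression in Theorem 3 has order $L/\gamma^2$ for all $d\ge L/\gamma^2$.

If $d'<600L$, then $d'=d$ and (23) has order $d\ln(1/\gamma)/\gamma$. Together with (22), this gives the claimed bound in the remaining range. ∎

## References

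[1] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *J. Comput. Syst. Sci.*, vol. 55, no. 1, 1997.

[2] Y. Kim, Y. Cassuto, and L. R. Varshney, "Boosting classifiers with noisy inference," arXiv:1909.04766, 2019.

[3] Y. Kim, J. Shin, Y. Cassuto, and L. R. Varshney, "Distributed boosting classification over noisy communication channels," *IEEE J. Sel. Areas Commun.*, vol. 41, no. 1, 2023.

[4] Z. Chair and P. K. Varshney, "Optimal data fusion in multiple sensor detection systems," *IEEE Trans. Aerosp. Electron. Syst.*, vol. AES-22, no. 1, 1986.

[5] Y. Ben-Hur and Y. Cassuto, "Robust regression with ensembles communicating over noisy channels," arXiv:2408.10942, 2024.

[6] N. Alon, A. Gonen, E. Hazan, and S. Moran, "Boosting simple learners," *TheoretiCS*, 2023. Preliminary version in *Proc. STOC*, 2021.

[7] A. Prairie and L.-Y. Tan, "Boosting with list-decodable codes," arXiv:2607.05791, 2026.

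[8] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, vol. 11, no. 1, 1965.

[9] M. Kearns and Y. Mansour, "On the boosting ability of top-down decision tree learning algorithms," *J. Comput. Syst. Sci.*, vol. 58, no. 1, 1999.

[10] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[11] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Stat.*, vol. 32, no. 3, 2004.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009, Sec. 2.4.

[13] R. Reischuk and B. Schmeltz, "Reliable computation with noisy circuits and decision trees: A general $n\log n$ lower bound," in *Proc. FOCS*, 1991.
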